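# Monitor Placement for Network Tomography with Measurements Pooled across Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to place the fewest monitors in an $n$-node network that passes through $T$ known topologies while its additive link metrics stay constant. Measurements on controllable cycle-free paths can then be pooled across topologies, which can cut the number of monitors from $\Omega(n)$ to three even for $T=2$. We give a polynomial-time $O(T\log n)$-approximation for arbitrary topologies, and an $O(\log n)$-approximation when all topologies are biconnected. Both rest on a structural fact: in any one topology, $2\kappa-3$ pairs among $\kappa\ge2$ monitors yield all the available information. Both ratios are optimal up to absolute constants for every fixed $T\ge2$. Unless P = NP, a ratio of $\Omega(\log n)$ is unavoidable already for two planar biconnected topologies. Unless NP ⊆ BPP, a ratio of $\Omega(T\log n)$ is unavoidable for $T$ connected topologies. The latter bound extends to $T$ as large as $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial algorithms.**

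## I. Introduction

Network tomography recovers the internal state of a network from aggregate observations [1]. In its additive form, each link has an unknown metric such as delay, and a probe between two *monitors* reveals the sum of the metrics on its path. For a fixed topology and controllable cycle-free paths, a smallest set of monitors that determines all link metrics can be found in linear time [2].

He et al. [3], [4] extended this problem to a network that takes on topologies $\mathcal G_1,\dots,\mathcal G_T$. Their *robust* placement must identify each topology from measurements made in that topology alone. This requirement is appropriate if all metrics may change whenever the topology does. However, a metric such as the propagation delay of a link does not change when some other link goes up or down. An equation obtained in one topology then remains valid in the next.

We therefore ask: *how should monitors be placed when the equations from all topologies can be solved together?* No single topology needs to be identifiable any more, so the connectivity conditions behind [2]–[4] no longer characterize feasible placements. We answer the question by determining how well the optimal placement can be approximated. The robust problem admits a ratio of $1+\ln(4T)$, independent of the number of nodes $n$. Under standard complexity assumptions, the best ratio for the pooled problem is $\Theta(T\log n)$ for each fixed $T\ge2$. It drops to $\Theta(\log n)$ if all topologies are biconnected.

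### A. Related Work

Earlier work on monitor placement addresses either (1) a fixed topology or (2) changing topologies.

In category (1), identifiability is characterized in [5] for probes that may contain cycles and in [2] for cycle-free probes. We use the measurement model of [2].

In category (2), robustness to link failures is studied in [6]–[8], and robustness to a given list of topologies in [3], [4]. The latter papers prove NP-hardness and give a greedy algorithm. Its ratio is one plus the logarithm of the largest number of constraints containing a node [3, footnote 6]. Each topology contributes at most four such constraints, which gives the ratio quoted above. Combining equations from several routing configurations has been used in traffic matrix estimation [9]. We know of no earlier study of monitor placement with pooled measurements.

Several of our tools have precedents. Arkin et al. [10] test whether all simple paths between two nodes have the same length modulo a fixed integer, a problem close to that of Lemma III.2. For trees, the sufficiency of $2\kappa-3$ leaf-to-leaf distances is classical [11], [12]; we extend it to all graphs. Our greedy analysis is the standard one for submodular cover [13], applied to pairs as in *set cover with pairs* [14]. Johnson et al. [15] use the latter problem in network monitoring and prove it hard by a reduction from Min-Rep. Our sampling of label cover instances follows Laekhanukit [16] and Manurangsi [17]. The latter obtains a Min-Rep gap of $\Omega(d/\log d)$ at degree $d$. We need a gap of $\Omega(d)$ in a form that also controls partial solutions, and we obtain it with a larger alphabet.

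### B. Summary of Contributions

We assume known topologies, constant additive metrics, and controllable cycle-free paths. Let $m$ be the total number of links.

1) We show that pooled identifiability can be tested in polynomial time, and that $2\kappa-3$ pairs among $\kappa\ge 2$ monitors capture all the information in any one topology.

2) We give a $4(\tau+1)(1+\ln m)$-approximation, where $\tau\le T$ counts the topologies that are not biconnected. For $\tau=0$ we achieve $1+\ln m$.

3) We prove that approximation within some constant times $\log n$ is NP-hard for two planar biconnected topologies.

4) We prove a lower bound of $\Omega(T\log n)$ for $T$ connected topologies. It holds for each fixed $T\ge2$ unless NP ⊆ BPP, and for $3\le T\le 2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial algorithms.

Section II defines the problem, and Section III analyzes a single topology. Sections IV and V give the upper and lower bounds. Section VI presents extensions, and Section VII concludes. Proofs are in the Appendix.

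## II. Problem Formulation

### A. Network Model

We are given simple undirected graphs $\mathcal G_t=(V,L_t)$ for $t=1,\dots,T$. Let $L=\bigcup_tL_t$, $n=|V|$, and $m=|L|\ge1$. Each link has one unknown real metric, shared by all topologies that contain it.

All paths are simple, and we identify a path with its incidence vector in $\mathbb R^L$. Given monitors $M\subseteq V$, a *measurement path* is a path within one topology that joins two distinct monitors. *Biconnected* means 2-vertex-connected, and $\log$ is to base 2.

### B. Objective of Pooled Placement

Let $W_t(u,v)$ be the span of the $u$–$v$ paths in $\mathcal G_t$, and let $W(u,v)=\sum_tW_t(u,v)$. Write $W_t(M)$ and $W(M)$ for the sums of these spaces over all pairs of distinct nodes in $M$.

**Definition 1.** A placement $M$ is *feasible* if $W(M)=\mathbb R^L$. *Pooled Monitor Placement (PMP)* asks for a feasible placement of minimum size, denoted by OPT.

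Call $w\in\mathbb R^L$ *blind* if $w\cdot P=0$ for every measurement path $P$. A placement is feasible exactly when its only blind vector is zero. The placement $V$ is always feasible. Unlike [3], we do not force isolated nodes to be monitors, which makes no difference for connected topologies.

### C. Benefit of Pooling

Let $\kappa_t$ be the number of monitors needed to identify $\mathcal G_t$ alone. Every robust placement is feasible and has at least $\max_t\kappa_t$ monitors. If a biconnected network changes gradually, pooling replaces this maximum by a minimum.

**Proposition II.1.** Suppose all topologies are biconnected, and each change from $\mathcal G_t$ to $\mathcal G_{t+1}$ adds at most one link and removes at most one link. Then any placement that identifies one $\mathcal G_t$ is feasible. In particular, $\mathrm{OPT}\le\min_t\kappa_t$.

*Remark:* OPT can also be far below every $\kappa_t$. Section V-B gives an example with $\kappa_1,\kappa_2\ge(n-2)/2$ and $\mathrm{OPT}\le3$.

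## III. Information in a Single Topology

To pool measurements, we must know what a topology reveals when it is not identifiable.

### A. Computing the Measurement Space

Consider a graph with two monitors $s,s'$, and call a link *interior* if it is incident to neither. We use the following known result.

**Theorem III.1** ([2]). Let $s,s'$ be nonadjacent nodes of a simple graph $H$, with $H-s-s'$ connected and containing a link. Suppose $H+ss'$ is 3-vertex-connected and $H-l$ is 2-edge-connected for every interior link $l$. Then the unit vector of every interior link lies in the span of the $s$–$s'$ paths.

A general graph reduces to this case by splitting it along cuts of two nodes or two links.

**Lemma III.2.** A basis of $W_t(u,v)$ can be computed in polynomial time. Hence so can $\dim W(M)$, for any $M$.

### B. Few Monitor Pairs Suffice

A path between two monitors can often be replaced by three paths that involve two other monitors.

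**Lemma III.3.** Let $a,b,x,y$ be distinct nodes in one connected component of $\mathcal G_t$, and let $P$ be an $x$–$y$ path in $\mathcal G_t$. Suppose no node outside $P$ lies on all paths from $\{a,b\}$ to $P$. Then
$$P\in W_t(a,b)+W_t(a,x)+W_t(b,x)+W_t(a,y)+W_t(b,y).$$

Consequently, each new monitor only needs to probe two suitable earlier ones.

**Theorem III.4.** Let $|M|=\kappa\ge2$.

(a) For each $t$, there are at most $2\kappa-3$ pairs $\{u,v\}\subseteq M$ whose spaces $W_t(u,v)$ sum to $W_t(M)$.

(b) If $\mathcal G_t$ is biconnected, one may fix any two monitors $a,b$ and take the pairs that contain $a$ or $b$.

*Remark:* The bound is attained by a tree whose inner nodes have degree three and whose $\kappa$ leaves are monitors. Its $2\kappa-3$ links are identifiable, and each pair supplies one equation. The pairs in (a) depend on the topology, while those in (b) do not. This difference accounts for the factor $T$ in our results.

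## IV. Monitor Placement Algorithms

### A. Pairwise Placement

Two new monitors together can reveal much more than either does alone, so we add monitors in pairs.

**Algorithm 1: Pairwise Greedy Placement (PGP)**

```
input : topologies G_1, ..., G_T
output: a feasible placement M
1  compute W(u,v) for all pairs of nodes (Lemma III.2);
2  M ← ∅;
3  while dim W(M) < m do
4      find a pair {u,v} maximizing dim W(M ∪ {u,v});
5      M ← M ∪ {u,v};
```

An optimal placement contains quadratically many pairs. By Theorem III.4, PGP only has to compete with linearly many per topology.

**Theorem IV.1.** If $\tau$ of the topologies are not biconnected, then PGP places at most $4(\tau+1)(1+\ln m)\,\mathrm{OPT}$ monitors. In particular, it is an $O(T\log n)$-approximation.

### B. Anchored Placement

For biconnected topologies, single monitors can be added once two *anchors* are fixed. *Anchored Greedy Placement (AGP)* starts from a pair $\{a,b\}$ and repeatedly adds the node that increases $\dim W(M)$ most, until $M$ is feasible. It tries every starting pair and returns the smallest result.

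**Theorem IV.2.** If all topologies are biconnected, then AGP places at most $(1+\ln m)\,\mathrm{OPT}$ monitors, regardless of $T$.

*Complexity:* Both algorithms invoke Lemma III.2 $O(Tn^2)$ times. PGP then performs $O(n^3)$ rank computations, and AGP performs $O(n^4)$.

## V. Optimality of the Approximation Ratios

### A. Existing Hardness Results

Our reductions start from two standard results. In both, $\nu$ is the size of a 3SAT formula.

**Theorem V.1** ([18], [19]). There are a constant $\beta>0$ and a polynomial-time map from formulas to set cover instances $(U,\{F_y\}_{y\in Y})$ and integers $k\ge1$ with the following property. If the formula is satisfiable, at most $k$ sets suffice to cover $U$. Otherwise, every cover has at least $\beta k\log\nu$ sets.

We may assume that the sets are nonempty and that their union is $U$.

A *label cover instance* consists of a bipartite multigraph with sides $A,B$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A set $S\subseteq(A\cup B)\times\Sigma$ *satisfies* an edge $e=uv$, with $u\in A$, if it contains $(u,a)$ and $(v,\pi_e(a))$ for some $a$. A *labeling* is such a set with exactly one label per vertex.

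**Theorem V.2** ([20], [21]; see [22] for the regular form). There is an integer $c\ge1$ with the following property. For $0<\delta\le1/2$, a formula can be mapped in time $\nu^{O(\log(1/\delta))}$ to a label cover instance on a regular graph with $|A|=|B|$ and $|\Sigma|\le\delta^{-c}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them.

### B. Two Biconnected Topologies

Given a set cover instance, create nodes $s,s'$ and a node $v_{y,z}$ for each $y\in Y$ and $z\in F_y$. In both topologies, join $s$ to all other nodes. The remaining links are as follows.

- In $\mathcal G_1$, join $s'$ to every $v_{y,z}$. For each element $z$, connect the nodes $v_{\cdot,z}$ into a path.
- In $\mathcal G_2$, for each set $F_y$, add a path that starts at $s'$ and visits exactly the nodes $v_{y,\cdot}$. Call it the *chain* of $y$, and call its last node the *tip*.

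In each topology, deleting $s$ leaves a connected outerplanar graph. Both topologies are therefore planar and biconnected. With monitors $s$ and $s'$, one unknown per element remains, and a monitor at the tip of $y$ resolves the unknowns in $F_y$.

**Theorem V.3.** If a smallest cover has $k^*$ sets, this network has $k^*\le\mathrm{OPT}\le k^*+2$. Hence, for some constant $\gamma_0>0$, it is NP-hard to approximate PMP within $\gamma_0\log n$ on two planar biconnected topologies.

*Example:* Let the sets be $U$ and all singletons, so that $n=2|U|+2$ and $\mathrm{OPT}\le3$. Deleting $s,s'$ from either topology leaves at least $|U|$ components. To identify that topology alone, each component needs a monitor. Otherwise, putting $+1$ on its links to $s$ and $-1$ on its links to $s'$ gives a blind vector. Thus $\kappa_1,\kappa_2\ge(n-2)/2$.

### C. Many Connected Topologies

*1) Gates:* A cut-vertex lets us build a subnetwork that reveals many unknowns to a pair of monitors and none to either one alone. We first describe this behavior abstractly.

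**Definition 2.** A *gate system* with $d$ colors consists of a set $X$ of *ports*, a nonempty set $Z$ of *items*, and a set of *gates*. Each gate $g$ has a color in $\{1,\dots,d\}$, two disjoint sets of ports $X_g^1,X_g^2$, and a nonempty set of items $Z_g$. Gates of the same color share no port, and each item belongs to some gate. A set $S\subseteq X$ *opens* $g$ if it meets both $X_g^1$ and $X_g^2$.

We realize a gate system by $d+2$ connected topologies. The nodes are $r,s,s'$, the ports, and the *private nodes* of the gates. For each $z\in Z_g$ and each side $i\in\{1,2\}$, gate $g$ has three private nodes, called *top*, *middle*, and *bottom*. In such a triple, the top–middle pair is an *upper $z$-link* and the middle–bottom pair is a *lower $z$-link*. All other node pairs are *ordinary*.

- $\mathcal G_1$ contains exactly the ordinary pairs.
- $\mathcal G_2$ contains, for each item $z$, all $z$-links and a clique on all middle nodes of $z$. Every top node is joined to $s$, and every bottom node to $s'$. The ports and $r$ are leaves at $s$.
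- $\mathcal G_{2+j}$ contains a ladder for each gate $g$ of color $j$. Rail $i$ of the ladder starts at $r$ and runs through the side-$i$ triples of $g$, each in the order top, middle, bottom. Both rails take the items in the same order, and a rung joins the two middle nodes of each item. The ports in $X_g^i$ are leaves at the last node of rail $i$. All remaining nodes are leaves at $r$.

Here $\mathcal G_1$ reveals the ordinary links, and $\mathcal G_2$ reduces the rest to one unknown per item. The ladders resolve the items of opened gates.

**Lemma V.4.** (a) If the gates opened by $S\subseteq X$ cover $Z$, then $S\cup\{r,s,s'\}$ is feasible.

(b) If $M$ is feasible, then $Z$ is covered by the gates that are opened by $M\cap X$ or have a private node in $M$.

*2) Sparse label cover:* We next need instances in which a chosen port can serve $\Omega(d)$ gates on average if the formula is satisfiable, but only $O(1)$ otherwise. The second bound must hold for sets of every size, because a placement may spread its monitors thinly over many copies of the instance.

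**Lemma V.5.** There are an absolute constant $C\ge1$ and a randomized algorithm with the following property. Given a formula and $d\ge1$, it runs in time $\nu^{O(\log(2d))}$. It outputs a label cover instance with $|A|=|B|=N$ whose edge set is a disjoint union $R=R_1\cup\dots\cup R_d$ of nonempty matchings.

(a) If the formula is satisfiable, some labeling satisfies all of $R$.

(b) Otherwise, with probability at least $3/4$, there is $R'\subseteq R$ with $|R'|\ge dN/40$ such that every $S\subseteq(A\cup B)\times\Sigma$ satisfies at most $C|S|$ edges of $R'$.

*3) Multiplying the gaps:* We take one copy of this instance for each set of a set cover instance, and one copy of the set cover universe for each edge of $R$. The gaps $\Omega(d)$ and $\Omega(\log n)$ then multiply.

**Theorem V.6.** There is an absolute constant $\gamma>0$ such that the following hold, even if the ratio is required only for large $n$.

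(a) For each fixed $T\ge2$, no polynomial-time algorithm approximates PMP within $\gamma T\log n$ on $T$ connected topologies, unless NP ⊆ BPP.

(b) Let $0<\epsilon<1$, and let $T(n)$ be an integer function, computable in time polynomial in $n$, with $3\le T(n)\le2^{\log^{1-\epsilon}n}$ for large $n$. Then the same holds for $T=T(n)$, unless NP ⊆ BPTIME$(2^{\mathrm{polylog}\,n})$.

*Remark:* Theorems V.3 and V.6 match Theorems IV.2 and IV.1, respectively, up to constant factors. Theorem V.3 extends to any $T\ge2$ by repeating a topology.

## VI. Extensions

### A. Constructing the Measurement Paths

For a feasible placement, $m$ independent measurement paths can be found in polynomial time. While fewer than $m$ have been chosen, pick $w\ne0$ orthogonal to all of them. Then find $t$ and monitors $u,v$ such that $w$ is not orthogonal to $W_t(u,v)$.

We grow a $u$–$v$ path of nonzero $w$-weight link by link. Suppose a candidate prefix $Q$ ends at $x\ne v$. Its completions are the $x$–$v$ paths that avoid the other nodes of $Q$. Some completion gives nonzero total weight exactly when the linear map $\xi\mapsto w\cdot\xi+(w\cdot Q)\sum_{l\ni v}\xi_l$ does not vanish on their span. Lemma III.2 lets us test this.

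### B. Metrics that Change at Known Times

If some metrics change between known consecutive topologies, introduce one unknown for each link and each period in which its metric is constant. Section III concerns one topology at a time and is unaffected. Theorems IV.1 and IV.2 therefore hold with $m$ replaced by the number of unknowns.

A natural special case is that a link keeps its metric only while it stays up. Theorem V.3 is unchanged in this model, since it uses two topologies. Theorem V.6 also holds for $T\ge4$, with a smaller $\gamma$.

To see this, note that in its proof each item belongs to gates of a single color. Let $\mathcal G_2^j$ be $\mathcal G_2$ with the private nodes of all gates not of color $j$ turned into leaves at $s$. Take $d=\lfloor(T-1)/3\rfloor$ and use the sequence
$$\mathcal G_1,\ \mathcal G_2^1,\ \mathcal G_3,\ \mathcal G_1,\ \mathcal G_2^2,\ \mathcal G_4,\ \dots,\ \mathcal G_2^d,\ \mathcal G_{d+2},\ \mathcal G_1,$$
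padded with copies of $\mathcal G_1$. Each $z$-link is up for a single period, and every period in which an ordinary link is up includes a copy of $\mathcal G_1$. The proof of Lemma V.4 thus applies unchanged.

## VII. Conclusion

When link metrics outlast topology changes, pooling measurements can save almost all monitors, but it makes good placements harder to find. Under the stated complexity assumptions and for the stated range of $T$, the best approximation ratio is $\Theta(T\log n)$ for connected topologies and $\Theta(\log n)$ for biconnected ones. These are worst-case results for noiseless measurements. We have not evaluated the savings on mobility traces or the sensitivity of pooled inference to noise.

## Appendix

### A. Proof of Proposition II.1

The placement contains two monitors $a,b$. In a biconnected graph, Menger's theorem gives two disjoint paths from $\{a,b\}$ to the ends of any link. So every link lies on an $a$–$b$ path.

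Let $w$ be blind, and suppose it vanishes on $L_t$. In a topology adjacent to $\mathcal G_t$ in the sequence, $w$ vanishes on all links but at most one. That link lies on a measurement path, so $w$ vanishes there too. Starting from the identified topology and moving in both directions gives $w=0$. ∎

### B. Proof of Lemma III.2

Let $H$ be a loopless multigraph with terminals $s\ne s'$, and let $W(H)$ be the span of its $s$–$s'$ paths. We recursively compute linear equations that define $W(H)$. For a vector $\xi$, write $\xi(v)$ for its sum over the links at $v$.

Let $H^+$ be $H$ with a new link $f=ss'$. A link of $H$ lies on an $s$–$s'$ path exactly when it is in the block of $H^+$ containing $f$. Impose $\xi_l=0$ on all other links, and delete everything outside this block. If at most two links of $H$ remain, the equations are immediate. Otherwise there are three cases.

*Case 1: $H^+$ has parallel links or a 2-vertex cut.* We partition the links of $H$ into $E_1,E_2$ with $|E_1|\ge2$ and $|E_2|\ge1$, so that exactly two nodes $u,v$ are incident to both $E_1$ and $E_2\cup\{f\}$. Use the first of these rules that applies.

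- If a link is parallel to $f$, let it form $E_2$.
- If two links of $H$ are parallel, let them form $E_1$.
- Take a 2-vertex cut $\{u,v\}$ and a component of $H^+-u-v$ without terminals. Let $E_1$ be the links incident to this component.

Let $H_1$ consist of $E_1$, with terminals $u,v$. Let $H_2$ consist of $E_2$ and a new link $g=uv$, with terminals $s,s'$. The terminal paths of $H$ arise from those of $H_2$ by replacing $g$, if it is used, with any terminal path of $H_1$.

Let $\xi_1$ be the restriction of $\xi$ to $E_1$. Let $\xi_2$ be its restriction to $E_2$, extended by the value $\xi_1(u)$ on $g$. We claim that
$$\xi\in W(H)\iff \xi_1\in W(H_1)\ \text{ and }\ \xi_2\in W(H_2).\tag{1}$$
The forward direction holds for paths, and hence for their span.

For the converse, fix a terminal path $P_1+P_2$ of $H$ with $P_i\subseteq E_i$ and $P_1$ nonempty. Expand $\xi_2$ into paths and replace $g$ by $P_1$ in each. This gives $\eta\in W(H)$ that equals $\xi$ on $E_2$ and $\xi_1(u)P_1$ on $E_1$. Then $\xi-\eta\in W(H_1)$ and $(\xi-\eta)(u)=0$. So $\xi-\eta$ is a combination of $u$–$v$ paths of $H_1$ whose coefficients sum to zero. Adding $P_2$ to each of these paths preserves the combination, and shows that $\xi-\eta\in W(H)$.

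*Case 2: $H^+$ is simple and 3-vertex-connected, but $H-l$ is not 2-edge-connected for some interior link $l$.* Since $H^+$ is 3-edge-connected, $H$ has a cut of exactly two links, including $l$, with sides $V_1\ni s$ and $V_2\ni s'$. Each side contains a link, because the ends of $l$ have degree at least three.

Obtain $H_1$ by contracting $V_2$ into $s'$, and $H_2$ by contracting $V_1$ into $s$. A terminal path of $H$ crosses the cut exactly once. These paths are thus exactly the unions of terminal paths of $H_1$ and $H_2$ that use the same cut link.

We claim that (1) holds with $\xi_i$ the restriction of $\xi$ to $H_i$. Again only the converse needs proof. Fix a terminal path of $H$ through each cut link. Expand $\xi_1$ into paths, and continue each through $V_2$ along the fixed path for its cut link. This gives $\eta\in W(H)$ that equals $\xi$ on $H_1$. Then $\xi-\eta$ lies in $W(H_2)$ and vanishes on both cut links. In its expansion, the coefficients of the paths through each cut link therefore sum to zero. Extending these paths through $V_1$ along the fixed paths preserves the combination, so $\xi-\eta\in W(H)$.

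*Case 3: neither case applies.* Then Theorem III.1 applies, so $W(H)$ contains the unit vector of every interior link. As $H-s-s'$ is connected, any link at $s$ and any link at $s'$ lie on a common terminal path. So $W(H)$ contains the sum of their unit vectors. It follows that $W(H)=\{\xi:\xi(s)=\xi(s')\}$.

In Cases 1 and 2, a graph with $h$ links produces graphs with $h_1,h_2$ links, where $2\le h_i<h$ and $(h_1-2)+(h_2-2)\le h-2$. The recursion thus has depth at most $m$, with at most $m$ branching calls at each depth. All equations have coefficients in $\{0,\pm1\}$, and Gaussian elimination yields a basis. ∎

### C. Proofs of Lemma III.3 and Theorem III.4

*Lemma III.3.* There are paths $Q_a$ from $a$ and $Q_b$ from $b$ that meet $P$ only at their last nodes and share no node outside $P$. If $a$ or $b$ lies on $P$, take the trivial path for it and a shortest path to $P$ for the other. Otherwise, contract $P$ and apply Menger's theorem.

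Let $p,q$ be the last nodes of $Q_a,Q_b$. By symmetry in $a,b$, assume that $x,p,q,y$ occur in this order on $P$, with coincidences allowed. Then
$$P=\big(Q_a+P[p,y]\big)+\big(Q_b+P[x,q]\big)-\big(Q_a+P[p,q]+Q_b\big).$$
The three terms are simple $a$–$y$, $b$–$x$, and $a$–$b$ paths. ∎

*Theorem III.4.* In a biconnected graph, the hypothesis of Lemma III.3 always holds. This proves (b).

For (a), we may treat the components separately, so assume that $\mathcal G_t$ is connected. We use induction on $\kappa$, the case $\kappa=2$ being trivial. Pick $x\in M$ and let $M'=M\setminus\{x\}$.

Let $D(y)$ be the set of nodes that lie on all $x$–$y$ paths. This is the set of ancestors of $y$, including $y$, in the dominator tree rooted at $x$. The lowest common ancestor of $M'$ in this tree is also the lowest common ancestor of two distinct nodes $a,b\in M'$. Hence $D(a)\cap D(b)\subseteq D(y)$ for all $y\in M'$.

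Let $y\in M'\setminus\{a,b\}$, and let $P$ be an $x$–$y$ path. A node on all paths from $\{a,b\}$ to $P$ belongs to $D(a)\cap D(b)$. It therefore belongs to $D(y)$, and so lies on $P$. Lemma III.3 now gives
$$W_t(M)=W_t(M')+W_t(a,x)+W_t(b,x).$$
Adding $x$ thus costs two pairs, which completes the induction. ∎

### D. Proofs of Theorems IV.1 and IV.2

Suppose $p$ subspaces, together with the initial space, span $\mathbb R^L$. Suppose also that each step gains at least as much dimension as adding any one of them would. Whenever the codimension is $\Delta$, one of the subspaces gains at least $\Delta/p$. After $i$ steps the codimension is at most $m(1-1/p)^i$, so there are at most $p(1+\ln m)$ steps.

Let $M^*$ be optimal, with $\kappa=|M^*|\ge2$. By Theorem III.4, one set of $2\kappa-3$ pairs serves all biconnected topologies, and at most $2\kappa-3$ further pairs serve each other topology. So $p\le2(\tau+1)\kappa$ spaces $W(u,v)$ span $\mathbb R^L$. Each step of PGP adds at most two monitors, which proves Theorem IV.1.

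For Theorem IV.2, consider a run of AGP that starts from $a,b\in M^*$. By Theorem III.4(b), the initial space $W(a,b)$ and the $\kappa-2$ spaces $W(a,x)+W(b,x)$, for $x\in M^*\setminus\{a,b\}$, span $\mathbb R^L$. This run places at most $2+(\kappa-2)(1+\ln m)$ monitors. ∎

### E. Proof of Theorem V.3

*Upper bound.* Place monitors at $s$, $s'$, and the tips of the sets in a cover. Let $w$ be blind, so that $w(ss')=0$.

In $\mathcal G_1$, the path $s,v,s'$ gives $w(s'v)=-w(sv)$. If $v,v'$ are adjacent nodes of the same element, the paths $s,v,v',s'$ and $s,v',v,s'$ give $w(vv')=0$ and $w(sv)=w(sv')$. So $w(sv_{y,z})=\lambda_z$ depends only on $z$.

In $\mathcal G_2$, consider a chain $s',v_1,\dots,v_h$, and let $p_i$ be its weight up to $v_i$. The path $s',v_1,\dots,v_i,s$ gives $p_i=-w(sv_i)$. If the tip is a monitor, then $p_h=0$, and the path $s,v_i,\dots,v_h$ gives
$$0=w(sv_i)+p_h-p_i=2w(sv_i).$$
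As the chosen sets cover $U$, every $\lambda_z$ is zero. Then every $p_i$ on every chain is zero, so $w=0$.

*Lower bound.* Let $M$ be feasible. We claim that the sets $F_y$ with a monitor among the nodes $v_{y,\cdot}$ form a cover. Suppose they miss an element $z$.

For each node $v=v_{y,z}$, put $+1$ on $sv$ and $-1$ on $s'v$. Also put $-1$ on the chain link entering $v$, which may be $s'v$ itself, and $+1$ on the chain link leaving $v$, if there is one. Put zero on all other links.

In $\mathcal G_1$, the nodes of $z$ contain no monitor and attach only to $s$ and $s'$. A measurement path through them collects one $+1$ and one $-1$.

In $\mathcal G_2$, consider a chain whose $j$-th node belongs to $z$. Its nodes $v_1,\dots,v_h$ contain no monitor, so a measurement path can visit them only along a subpath $s',v_1,\dots,v_i,s$. This subpath has weight $0$ if $i<j$, and weight $-1+1=0$ if $i\ge j$. We have found a nonzero blind vector, a contradiction.

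For the instances of Theorem V.1, OPT is therefore either at most $3k$ or at least $\beta k\log\nu$. Since $n\le\nu^{O(1)}$, the hardness claim follows. ∎

### F. Proof of Lemma V.4

(a) Let $w$ be blind. In $\mathcal G_1$, the links among $r,s,s'$ are measurement paths. For any other node $v$, the three two-link paths through $v$ force $w(rv)=w(sv)=w(s'v)=0$. The paths $r,u,v,s$ then show that $w$ vanishes on all ordinary links.

In $\mathcal G_2$, any upper $z$-link and any lower $z$-link lie on an $s$–$s'$ path whose other links are ordinary. So for some $\lambda_z$, all upper $z$-links have weight $\lambda_z$ and all lower $z$-links have weight $-\lambda_z$.

Let $g$ be an opened gate with $z\in Z_g$. In its ladder, go from a monitor in $X_g^1$ up rail 1, across the rung of $z$, and down rail 2 to a monitor in $X_g^2$. This path contains two lower $z$-links and no upper $z$-link. Of the four links of any other item in $g$, it contains all or none. Its weight is thus $-2\lambda_z$, so $\lambda_z=0$. Hence $w=0$.

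(b) Suppose an item $z$ is not covered. Let $w$ be $+1$ on the upper $z$-links, $-1$ on the lower $z$-links, and zero elsewhere. We show that this nonzero vector is blind. It vanishes on $\mathcal G_1$.

In $\mathcal G_2$, the nodes of $z$ contain no monitor and attach only to $s$ and $s'$. A measurement path that visits them does so in a single subpath from $s$ to $s'$. Top and bottom nodes have degree two, so this subpath uses exactly one upper and one lower $z$-link.

Finally, consider the ladder of a gate $g$ with $z\in Z_g$. None of its private nodes is a monitor, and it attaches to the rest of its topology only at $r$. A measurement path falls into one of three cases.

- If no end is a port of $g$, the path uses no link of the ladder.
- If both ends are ports of $g$, they lie on the same side, since $g$ is not opened. The path then consists of two ordinary links.
- If exactly one end is a port of $g$, then the two upper $z$-links of $g$ form a cut between the ends, and so do the two lower $z$-links. The path crosses each cut an odd number of times, hence exactly once.

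In all cases the ladder contributes zero. So $w$ is blind, contradicting feasibility. ∎

### G. Proof of Lemma V.5

Let $Q=\max(d,40)$ and $C=7c+2$. Apply Theorem V.2 with $\delta=Q^{-14}$, so that $|\Sigma|\le Q^{14c}$. In each round $j=1,\dots,d$, draw $h=\lceil N/10\rceil$ edges independently and uniformly. Put a draw into $R_j$ if it shares no vertex with an earlier draw of that round. Draws in different rounds count as different edges. Part (a) is immediate, so assume the formula is unsatisfiable.

*Number of edges.* By regularity, the $i$-th draw of a round is discarded with probability at most $2(i-1)/N$. The expected fraction discarded is at most $(h-1)/N\le1/10$. By Markov's inequality, $|R|\ge dN/20$ with probability at least $4/5$.

*Large sets.* Fix a set $S$ of size $\sigma$, where $N/Q\le\sigma\le dN$. The two ends of a random edge carry $\sigma/N\le Q$ labels of $S$ in expectation. So at most a $Q^{-4}$ fraction of the edges carry more than $Q^5$ labels.

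Give each vertex a random label among those it has in $S$, or an arbitrary label if it has none. Each remaining edge that $S$ satisfies is satisfied by this labeling with probability at least $Q^{-10}$. Such edges therefore form at most a $\delta Q^{10}=Q^{-4}$ fraction. In total, $S$ satisfies each draw with probability at most $2Q^{-4}$.

There are at most $dN$ independent draws, and $dN/\sigma\le Q^2$. So the probability that $S$ satisfies at least $C\sigma$ of them is at most
$$\binom{dN}{C\sigma}(2Q^{-4})^{C\sigma}\le\Big(\frac{2\mathrm e\,dN}{C\sigma Q^4}\Big)^{C\sigma}\le Q^{-2C\sigma}.$$
The number of sets of size $\sigma$ is at most $(2\mathrm eN|\Sigma|/\sigma)^\sigma\le Q^{(14c+2)\sigma}$. A union bound gives a failure probability of at most $\sum_{\sigma\ge1}Q^{-2\sigma}<1/20$. Sets with $\sigma>dN$ trivially satisfy fewer than $C\sigma$ draws.

Thus, with probability at least $3/4$, we have $|R|\ge dN/20$ and every $S$ with $|S|\ge N/Q$ satisfies fewer than $C|S|$ edges of $R$. Assume this event.

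*All sets.* Let $\mathrm{sat}(S)$ count the edges of $R$ satisfied by $S$, and let $S^*$ maximize $\mathrm{sat}(S)-C|S|$. The maximum is nonnegative, so $|S^*|<N/Q$. Each vertex lies on at most $d$ edges of $R$, so $\mathrm{sat}(S^*)\le d|S^*|\le dN/40$.

Let $R'$ consist of the edges of $R$ not satisfied by $S^*$. Then $|R'|\ge dN/40$. If some $S$ satisfied more than $C|S|$ edges of $R'$, then $S^*\cup S$ would contradict the choice of $S^*$. ∎

### H. Proof of Theorem V.6

Theorem V.3 covers $T=2$, so let $T\ge3$ and $d=T-2\ge T/3$. Given a formula of size $\nu$, apply Lemma V.5 to it. Also pad the formula to a size $\nu'\ge\nu$, fixed below, and apply Theorem V.1 to obtain $(U,\{F_y\}_{y\in Y})$ and $k$.

Define a gate system with ports $X=Y\times(A\cup B)\times\Sigma$ and items $Z=R\times U$. For each $e=uv\in R_j$ with $u\in A$, each $y\in Y$, and each $b\in\Sigma$, there is a gate $g=(e,y,b)$ of color $j$ with
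$$X_g^1=\{(y,u,a):\pi_e(a)=b\},\qquad X_g^2=\{(y,v,b)\},\qquad Z_g=\{e\}\times F_y.$$
Gates of one color share no port, because $R_j$ is a matching and $\pi_e$ is a function. Section V-C turns this system into $T$ connected topologies.

*Satisfiable formulas.* Take a cover $Y_0$ with at most $k$ sets and a labeling $S$ that satisfies $R$. For every $e\in R$ and $y\in Y_0$, the ports $Y_0\times S$ open some gate $(e,y,b)$. These gates cover $Z$, so Lemma V.4(a) gives
$$\mathrm{OPT}\le2kN+3\le5kN.\tag{2}$$

*Unsatisfiable formulas.* With probability at least $3/4$, the set $R'$ of Lemma V.5 exists. Let $M$ be feasible. Call $(e,y)\in R'\times Y$ *active* if some gate $(e,y,b)$ is opened by $M\cap X$ or has a private node in $M$. By Lemma V.4(b), for each $e\in R'$ the sets $F_y$ with $(e,y)$ active cover $U$. So at least $|R'|\beta k\log\nu'$ pairs are active.

Let $S_y=\{(v,a):(y,v,a)\in M\}$. If a gate $(e,y,b)$ is opened, then $S_y$ satisfies $e$. Each private node belongs to one gate. The number of active pairs is therefore at most $C\sum_y|S_y|+|M\setminus X|\le C|M|$. Hence
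$$\mathrm{OPT}\ge\frac{\beta\,d\,kN\log\nu'}{40C}.\tag{3}$$

*Choice of parameters.* For an absolute integer constant $K$, the network has at most $(\nu'\nu^{\log T})^K$ nodes. We choose $\nu'\ge\nu^{\log T}$ and add unused ports until $n=(\nu')^{2K}$. The bounds (2) and (3) then differ by a factor of at least
$$\frac{\beta}{1200\,CK}\,T\log n.$$
Let $\gamma$ be smaller than both $\beta/(1200CK)$ and $\gamma_0/2$. An algorithm with ratio $\gamma T\log n$ returns a placement smaller than the bound (3) whenever the formula is satisfiable. It therefore decides satisfiability with error probability at most $1/4$.

For (a), take $\nu'=\nu^{\lceil\log T\rceil}$, so that the reduction runs in polynomial time.

For (b), we may assume that $\epsilon$ is rational. Take $\nu'=2^\ell$ with $\ell=\lceil(\log\nu)^{2/\epsilon}\rceil$, and set $T=T(2^{2K\ell})$. For large $\nu$,
$$\log\nu\cdot\log T\le\ell^{\epsilon/2}(2K\ell)^{1-\epsilon}\le\ell,$$
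so $\nu'\ge\nu^{\log T}$ as required. The reduction runs in time $2^{O(\ell)}$, which is quasi-polynomial in $\nu$. ∎
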